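# A quadratic price for an unknown connectivity window in linear time-invariant distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth, strongly convex distributed optimization with condition number $\kappa$, over networks in which any $B$ consecutive mixing matrices contract disagreement by a factor $\delta\in(0,1)$. Averaging then takes $O(B/(1-\delta))$ rounds per digit of accuracy, without knowledge of $B$. We show that this does not extend to linear time-invariant optimization methods. For any $\kappa>1$, every finite-dimensional such method that has network-independent fixed points, and converges to them with one or two agents, needs $\Omega(B^2)$ rounds per digit in the worst case. The constant depends on the method, $\kappa$ and $\delta$, and the examples have $O(B)$ agents. Dual decomposition attains the order $B^2$. For symmetric positive semidefinite mixing, $\kappa\ge2$ and $\delta\ge1/2$, its best constant step-size gives $\Theta(\kappa B^{3/2}/(1-\delta))$ rounds. The tracking method PANDA, tuned to $B$ and $\delta$, needs $O(\kappa B/(1-\delta))$.

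## I. Introduction

Agents that cooperate over an unreliable network seldom know how long the network takes to connect them. Suppose that $n$ agents are to solve
$$\min_{\bar x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\bar x),\tag{1}$$
where $f_i$ is known only to agent $i$. Following [2], assume that the product of any $B$ consecutive mixing matrices is within $\delta<1$ of the exact average. Plain averaging then makes a fixed amount of progress in each window of $B$ rounds, without being told $B$. We ask whether an optimization method can do the same.

Maros and Jaldén [1] state such a guarantee for their dual method PANDA. In their Theorem 1, neither the admissible step-sizes nor the progress per window depend on $B$. The proof, in the arXiv version of October 2018, bounds $(1-\lambda^B)/(1-\lambda)$ by one (Lemma 9), and this fails for $B>1$. It is therefore natural to ask whether another method of the same kind has the stated guarantee. They also observe numerically that PANDA beats dual decomposition on sparse networks, without proving a separation.

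Earlier results settle neither point. DIGing [2] and accelerated gradient tracking [3] are tuned to $B$. The lower bounds of Kovalev et al. [4] and of Yarmoshik and Klimenko [5] are linear in the network parameter. They apply to tuned methods, and a method that knows $B$ can merge $B$ rounds into one. Sundararajan, Van Scoy and Lessard [6] study linear time-invariant methods with network-independent fixed points. For $B=1$ and sector-bounded gradients they bound the rate below by $\max\{\delta,(\kappa-1)/(\kappa+1)\}$. Van Scoy and Lessard [7] certify rates in that class numerically, for a given $B$. The bounds of Wu and Lu [8] for dual decomposition, and of Doan and Olshevsky [9] for a nonlinear scalar protocol, are linear in $B$. They depend on $n$ or on the union graph, however, whereas the guarantee in [1] sees the network only through $(B,\delta)$.

This paper proves that no linear time-invariant method, as defined in Assumption 3, has the guarantee stated in [1]. The best possible order is $B^2$. We also determine the worst-case rate of dual decomposition under symmetric positive semidefinite mixing. With its best constant step-size it is slower than a tuned PANDA by a factor of order at least $\sqrt B$, for $\kappa\ge2$ and $\delta\ge1/2$.

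Both lower bounds use one network of moving agents. It averages quickly for the same reason as the non-reversible chain of Diaconis, Holmes and Neal [10]; see also [11] on mobility in gossip. The new point is that unequal curvatures can cancel this speed-up.

Section II gives the intuition and the statements. Section III proves the quadratic lower bound, and Section IV treats dual decomposition. Section V proves two upper bounds that use tuning or a clock.

## II. Model and Results

### A. Intuition

Let $f_i(x)=\frac{h_i}2(x-a_i)^2$. An agent at rest with estimate $\bar x$ holds the multiplier $h_i(\bar x-a_i)$. Thus $h_i$ measures how much the agent must exchange with others in order to change its estimate.

Place two chains of agents on a circle with $m$ sites. The first has curvature $1$ and velocity $2$, and the second has curvature $2$ and velocity $-1$. Agents at the same site communicate, and both chains are weakly coupled to stationary agents.

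Averaging treats all agents alike, so it transports a profile of values at the mean velocity $1/2$. Against the stationary agents, this motion flattens the profile in $O(m)$ rounds. Hence $B=O(m)$. For an optimization method, the relevant velocity is the mean weighted by curvature, which is zero. The profile stays in place and only diffuses, and this takes of order $m^2$ rounds.

### B. Assumptions

Let $\Pi=\Pi_n=\frac1n\mathbf 1\mathbf 1^T$ and $x^\perp=(I-\Pi)x$. Norms are Euclidean or spectral, and $\rho(\cdot)$ is the spectral radius. We omit the factor $\otimes I_p$.

**Assumption 1 (Mixing matrices).** Each $W(k)$ is nonnegative and doubly stochastic, and
$$\|W(k+B-1)\cdots W(k)-\Pi\|\le\delta<1\qquad\text{for all }k\ge0.$$

The graph in round $k$ is the support of $W(k)$. Write $\mathcal W(B,\delta)$ for these sequences, and $\mathcal W_+(B,\delta)$ for those whose matrices are also symmetric and positive semidefinite.

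**Assumption 2 (Objectives).** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa=L/\mu$.

Let $x(k)$ stack the agents' estimates after $k$ rounds, and let $x^\star$ stack $n$ copies of the solution of (1). The worst-case rate of a method is
$$\lambda(B,\delta)=\sup_{n,p,f_1,\dots,f_n}\ \limsup_{k\to\infty}\Big(\sup_{\mathcal W(B,\delta)}\|x(k)-x^\star\|\Big)^{1/k}.$$
Its *time* is $T=1/(1-\lambda)$, with $T=\infty$ if $\lambda\ge1$. Define $\lambda_+$ and $T_+\le T$ in the same way from $\mathcal W_+$.

**Assumption 3 (Linear time-invariant method).** On scalar objectives $f_i(x)=\frac{h_i}2(x-a_i)^2$ with $h_i\in[\mu,L]$, the method has the form
$$\xi_i(k+1)=A_{h_i}\xi_i(k)+E_{h_i}\sum_j w_{ij}(k)\,C_{h_j}\xi_j(k),\tag{2}$$
with $\xi_i(0)=a_is_{h_i}$ and $x_i(k)=o_{h_i}^T\xi_i(k)$. The real matrices and vectors have finite size and may depend on $h$ in any way. They do not depend on $k$, $n$ or the network. Moreover:

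- **(L1)** There are vectors $q_h,r_h$ such that $C_hq_h$ is independent of $h$, and
$$(A_h+E_hC_h)q_h=q_h,\quad o_h^Tq_h=1,\qquad A_hr_h=r_h,\quad C_hr_h=0,\quad o_h^Tr_h=0.$$
We call $\bar xq_{h_i}+a_ir_{h_i}$ the *rest state* of agent $i$ at $\bar x$.
- **(L2)** An isolated agent converges to its rest state at its own minimizer. Two agents that are isolated for finitely many rounds, and then use $W=\Pi_2$, converge to their rest states at their joint minimizer.

Condition (L1) says that messages agree at rest, so that fixed points do not depend on the graph. It corresponds to the fixed-point conditions in [6], [7]. Any number of states, messages and local gradient, conjugate-gradient or proximal evaluations per round is allowed.

Let $f^*$ be the conjugate of $f(x)=\sum_if_i(x_i)$. *Dual decomposition* starts from $y(0)=0$ and iterates
$$x(k)=\nabla f^*(y(k)),\qquad y(k+1)=y(k)-c\,(I-W(k))\,x(k).\tag{3}$$
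*PANDA* starts from $x(0)=y(0)=z(0)=0$ and iterates
$$\begin{aligned}x(k+1)&=\nabla f^*(y(k)),\\ z(k+1)&=W(k)z(k)+x(k+1)-x(k),\\ y(k+1)&=y(k)-c\,(x(k+1)-z(k+1)).\end{aligned}\tag{4}$$
With $a_i$ stored as a constant state and a small fixed step-size, both satisfy Assumption 3, and so does DIGing.

### C. Statements

**Theorem 1 (Quadratic lower bound).** Let $L>\mu$ and $\delta\in(0,1)$, and let a method satisfy Assumption 3. There is $\theta>0$, depending on the method, $\mu$, $L$ and $\delta$, such that
$$T_+(B,\delta)\ge\theta B^2\qquad\text{for all }B\ge1.$$

The proof uses scalar quadratics with two curvatures and $O(B)$ agents. Part (a) of the next theorem, with $c=\mu/2$, shows that the exponent $2$ is exact.

**Theorem 2 (Dual decomposition).** Under Assumptions 1 and 2, method (3) satisfies the following.

(a) If $0<c\le\mu/2$, then
$$T\le\frac{18LB^2}{c(1-\delta)},\qquad T_+\le\frac{16\kappa B}{1-\delta}\Big(\frac\mu c+\frac{cB}\mu\Big).$$

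(b) There is an absolute constant $\theta_0>0$ such that, for $\kappa\ge2$, $\delta\ge1/2$ and every $c>0$,
$$T_+\ge\frac{\theta_0\kappa B}{1-\delta}\Big(\frac\mu c+\frac{cB}\mu\Big).$$

In the range of (b), therefore, $\inf_cT_+=\Theta(\kappa B^{3/2}/(1-\delta))$.

A finite-time bound of the same order holds for variable step-sizes.

**Theorem 3 (Variable step-sizes).** Let $\kappa\ge2$ and $1/2\le\delta<1$. In (3), let $c=c(k)\in[0,\mu]$ be chosen by any deterministic rule that sees the objectives and the past, but not $W(k)$. There are scalar quadratics satisfying Assumption 2, and a sequence in $\mathcal W_+(B,\delta)$, for which
$$\|x(k)-x^\star\|\ge\tfrac13\|x(0)-x^\star\|>0\qquad\text{for all }k\le\frac{\theta_1\kappa B^{3/2}}{1-\delta}.$$
Here $\theta_1>0$ is an absolute constant.

The last two statements show that either tuning or a clock avoids the quadratic cost.

**Proposition 1 (PANDA).** Under Assumptions 1 and 2, if $0<c\le\mu(1-\delta)/(3B)$, then (4) has $T\le2L/c$. The largest such step gives $T\le6\kappa B/(1-\delta)$. If $(B-2)c>2\mu$, then (4) diverges on a two-agent problem with a sequence in $\mathcal W_+(B,0)$.

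**Proposition 2 (A clock).** There is a dual method with an aperiodic schedule, using only $\mu$, such that $T\le16\kappa B\log_2^2(2B)/(1-\delta)$ under Assumptions 1 and 2, for all $B$ and $\delta$.

## III. Proof of Theorem 1

### A. Proof structure

We first show that the ring network satisfies Assumption 1. We then extract an irreducible part of the method whose eigenvalues can all be seen in the error. On this part, either some network makes the method diverge, or the ring with $m$ sites produces an eigenvalue of modulus at least $1-O(m^{-2})$. We use two classical results.

**Burnside's theorem [12].** Let a unital algebra of operators act on a nonzero finite-dimensional complex space with no nontrivial invariant subspace. Then it contains every operator on that space.

**Kato's reduction [13, Ch. II, §2.3].** Let $X(\epsilon)$ be a matrix function that is analytic near $0$. Let $1$ be a semisimple eigenvalue of $X(0)$, with spectral projection $Q$. Then there is an analytic operator function $N(\epsilon)$ on the range of $Q$ with two properties. First, $N(0)$ is the restriction of $QX'(0)$. Second, for small $\epsilon$, each eigenvalue $\nu$ of $N(\epsilon)$ gives an eigenvalue $1+\epsilon\nu$ of $X(\epsilon)$.

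### B. Establishing that the ring averages quickly

Fix integers $u\ge1$ and $m\ge t\ge3$, and let $\gamma=1/t$. The *ring* $(u,m,t)$ has $4m$ agents in four classes. Each site of $\mathbb Z_m$ holds one agent of each class. In every round, the four agents at each site mix with
$$G=(1-\gamma)\operatorname{diag}(\Pi_2,\Pi_2)+\gamma\Pi_4.$$
Then each agent of class $\tau$ moves $v_\tau$ sites, where $v=(u+1,-u,0,0)$. The resulting matrices $W(k)$ are nonnegative, doubly stochastic, symmetric and positive semidefinite.

For $\phi\in\frac{2\pi}m\mathbb Z$, a configuration has *frequency* $\phi$ and *amplitude* $\zeta$ if the class-$\tau$ agent at site $j$ holds $e^{-\mathrm i\phi j}\zeta_\tau$. The movement multiplies $\zeta_\tau$ by $e^{\mathrm i\phi v_\tau}$.

**Lemma 1.** Any product of $3t$ consecutive mixing matrices of the ring is within $\exp(-t^2/(250m^2))$ of $\Pi$.

*Proof.* Different frequencies are orthogonal and are preserved by each round. It suffices to follow a configuration orthogonal to $\mathbf 1$, with one frequency $\phi$ and $\|\zeta(0)\|=1$. Set
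$$\Delta=1-\|\zeta(3t)\|^2,\qquad \nu_s=\|(I-\Pi_4)\zeta(s)\|.$$
The eigenvalues of $G$ are $1,1-\gamma,0,0$, so $\sum_{s<3t}\nu_s^2\le t\Delta$. Hence $\sum_{s<3t}\nu_s\le2t\sqrt\Delta$. Also, there are $s_0\in[0,t)$ and $s_1\in[2t,3t)$ with $\nu_{s_0},\nu_{s_1}\le\sqrt\Delta$.

Let $\alpha_s$ and $\beta_s$ be the means of the first two and the last two entries of $\zeta(s)$. Let $d_s=\alpha_s-\beta_s$. Then $|d_s|\le\nu_s$, and
$$1-\Delta\le\|\zeta(s_0)\|^2\le\Delta+|\alpha_{s_0}+\beta_{s_0}|^2.\tag{5}$$
For the zero frequency the last term vanishes. For the other frequencies we use
$$\alpha_{s+1}=\varphi\,(\alpha_s-\tfrac\gamma2d_s),\qquad\beta_{s+1}=\beta_s+\tfrac\gamma2d_s,\qquad\varphi=e^{\mathrm i\phi/2}\cos((u+\tfrac12)\phi).$$
Since $\varphi$ lies on the line $\mathbb Re^{\mathrm i\phi/2}$, we have $|1-\varphi|\ge|\sin(\phi/2)|\ge2/m$. Subtracting the two recursions gives
$$(1-\varphi)\alpha_s=d_s-d_{s+1}-\tfrac\gamma2(1+\varphi)d_s.$$
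Let a bar denote the mean over $s_0\le s<s_1$, a range with more than $t$ terms. Summing the last identity yields
$$|\bar\alpha|\le\frac{4\sqrt\Delta}{t|1-\varphi|}\le\frac{2m}t\sqrt\Delta.$$
Moreover $|\bar d|\le2\sqrt\Delta$ and $|\beta_{s_0}-\bar\beta|\le\sqrt\Delta$. Therefore
$$|\alpha_{s_0}+\beta_{s_0}|\le2|\bar\alpha|+7\sqrt\Delta\le11(m/t)\sqrt\Delta.$$
In all cases (5) gives $\Delta\ge t^2/(123m^2)$. The claim follows from $\sqrt{1-\Delta}\le e^{-\Delta/2}$. ∎

### C. Establishing that slow eigenvalues are visible

Choose $u$ so large that $h_1=\mu$ and $h_2=\mu(u+1)/u$ both lie in $[\mu,L]$. Index the data of (2) by $1$ and $2$ accordingly. By (L1), replacing $\xi_i$ by $\xi_i-a_ir_{h_i}$ changes neither the recursion nor the output. We may thus assume $r_1=r_2=0$.

Let $V$ be the complexified joint state space of one agent of each curvature. On $V$ define
$$P=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},\qquad K=\frac12\begin{pmatrix}E_1C_1&E_1C_2\\E_2C_1&E_2C_2\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$
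$$S=P+\operatorname{diag}(E_1C_1,E_2C_2),\qquad M=P+K,\qquad\Omega=\operatorname{diag}((u+1)I,-uI).$$
Thus $S$ describes two isolated agents, and $M$ describes two agents using $\Pi_2$. Put $q=(q_1,q_2)$, $s=(s_1,s_2)$ and $o(\zeta)=o_1^T\zeta_1$.

**Lemma 2.** We have $Mq=q$ and $K\Omega q=\frac12Kq$. As $k\to\infty$, $S^ks\to q$ and $M^k\Omega q\to0$.

*Proof.* The identities follow from (L1), and the first limit is part of (L2).

The vector $\Omega s$ is the initial state for $(a_1,a_2)=(u+1,-u)$. The joint minimizer is then $0$, because $h_1(u+1)=h_2u$. By (L2), the subspace $\{\zeta:M^k\zeta\to0\}$ contains $S^j\Omega s=\Omega S^js$ for every $j$. It is closed, so it contains $\Omega q$. ∎

A *word* is a product of the letters $P,S,M,J$. The words, including the empty one, span an algebra $\mathfrak A$ that contains $K$ and $\Omega$. Define
$$V_1=\mathfrak Aq,\qquad V_0=\{\zeta\in V_1:\ o(U\zeta)=0\text{ for all }U\in\mathfrak A\}.$$
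Both subspaces are $\mathfrak A$-invariant, and $V_0\ne V_1$ because $o(q)=1$. Let $V_2\supseteq V_0$ be a maximal proper invariant subspace of $V_1$, and let $\bar V=V_1/V_2$. In the rest of this section, bars denote vectors and operators induced on this quotient.

Since $q$ generates $V_1$, we have $\bar q\ne0$. By Burnside's theorem, the words span all operators on $\bar V$.

We now realize the letters on the ring. Take $m\ge4$ even. Give classes 1 and 3 the curvature $h_1$, and classes 2 and 4 the curvature $h_2$. States of frequency $\omega=2\pi/m$ have amplitudes in $V\oplus V$. Each of the following operations applies its letter to both summands:

- $P$: a round with $W=\Pi$, since the messages average to zero;
- $S$: a round with $W=I$;
- $M$: a round in which each site mixes with $\operatorname{diag}(\Pi_2,\Pi_2)$;
- $J$: moving classes 2 and 4 by $m/2$ sites, which uses no round.

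One round of the ring $(u,m,m)$ acts as $\mathcal A(1/m)$, where
$$\mathcal A(\epsilon)=\begin{pmatrix}e^{2\pi\mathrm i\epsilon\Omega}&0\\0&I\end{pmatrix}\begin{pmatrix}M-\frac\epsilon2K&\frac\epsilon2K\\[2pt]\frac\epsilon2K&M-\frac\epsilon2K\end{pmatrix}.\tag{6}$$
A *schedule* is a finite list of letters and ring rounds. It acts by a matrix $X$ whose four blocks lie in $\mathfrak A$. It therefore induces an operator $\bar X$ on $\bar V\oplus\bar V$.

**Lemma 3.** There is $B_0$, independent of $m$, with the following property. Suppose a schedule of $\ell\ge1$ rounds acts by $X$, and its infinite repetition lies in $\mathcal W_+(B',\delta)$. Then
$$\lambda_+(B,\delta)\ge\rho(\bar X)^{1/\ell}\qquad\text{for all }B\ge B'+B_0.$$

*Proof.* Choose a finite set $\mathcal U$ of words that spans $\mathfrak A$. Let $B_0$ be twice their maximal length.

For $U,U'\in\mathcal U$, consider the network that executes $U$, then $k$ copies of the schedule, then $U'$, and then $\Pi$ forever. Every window of $B$ rounds contains either a round $\Pi$ or $B'$ consecutive rounds of the repeated schedule. So this network lies in $\mathcal W_+(B,\delta)$.

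Start from the amplitude $(s,0)$ or $(0,s)$. This means $a_i=e^{-\mathrm i\omega j}$ at site $j$ in two of the classes, and $a_i=0$ in the other two. The real and imaginary parts give four real problems. Each has $x^\star=0$, and none depends on $k$. For any $\lambda>\lambda_+(B,\delta)$, the outputs after $U'$ are therefore $O(\lambda^{\ell k})$.

Since $q=\lim S^ks$, we have $V_1\subseteq\mathfrak As$. Take any $\zeta\in V_1\oplus V_1$. By linearity, both components of $X^k\zeta$ are $O(\lambda^{\ell k})$ in the seminorm $\max_{U'\in\mathcal U}|o(U'\,\cdot)|$. The kernel of this seminorm on $V_1$ is $V_0\subseteq V_2$. Hence $\bar X^k=O(\lambda^{\ell k})$. ∎

### D. Applying Kato's reduction

We distinguish two cases. The first uses an argument familiar from the theory of bounded matrix semigroups [14].

*Case 1: the powers of $\bar M$ are unbounded.* We claim that $\bar P\ne0$. Otherwise $\bar M=\bar K$, and the identities in Lemma 2 give $\bar M^k\bar\Omega\bar q=\bar q/2\neq0$ for all $k\ge1$. This contradicts $M^k\Omega q\to0$.

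The words containing $P$ thus span a nonzero two-sided ideal in the full matrix algebra of $\bar V$. Hence they span the whole algebra. For one such word $U$, the sequence $\operatorname{tr}(\bar U\bar M^j)$ must then be unbounded. So $\rho(\bar U\bar M^j)>1$ for some $j$.

The schedule $UM^j$ contains a round $\Pi$, so its repetition lies in some $\mathcal W_+(B',0)$. By Lemma 3 with $m=4$, $T_+(B,\delta)=\infty$ for all large $B$.

*Case 2: the powers of $\bar M$ are bounded.* Then $1$ is a semisimple eigenvalue of $\bar{\mathcal A}(0)=\bar M\oplus\bar M$, with eigenvector $(\bar q,\bar q)$. Let $Q$ be its spectral projection. By (6),
$$\bar{\mathcal A}'(0)(\bar q,\bar q)=(2\pi\mathrm i\,\bar\Omega\bar q,\,0).$$
Since $Q=Q\bar{\mathcal A}(0)^k$ for all $k$, Lemma 2 shows that $Q$ annihilates this vector. Thus $0$ is an eigenvalue of $N(0)$ in Kato's reduction.

Consider the eigenvalues of $N(\epsilon)$ that tend to $0$. Their sum is the trace of $N(\epsilon)$ times the associated Riesz projection. It is analytic and vanishes at $0$, so it is $O(\epsilon)$. One of these eigenvalues therefore has real part at least $-C\epsilon$, for a constant $C>0$. Consequently
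$$\rho(\bar{\mathcal A}(\epsilon))\ge1-C\epsilon^2\qquad\text{for all small }\epsilon>0.$$

Let $N_\delta=\lceil250\ln(1/\delta)\rceil$. By Lemma 1, the ring $(u,m,m)$ lies in $\mathcal W_+(3N_\delta m,\delta)$. For large $B$, take the largest even $m$ with $3N_\delta m\le B-B_0$. Lemma 3 gives $T_+(B,\delta)\ge m^2/C$, which is of order $B^2$.

In both cases the bound holds for large $B$. Since $T_+\ge1$, decreasing $\theta$ extends it to all $B$. This proves Theorem 1. ∎

## IV. Proofs of Theorems 2 and 3

Let $y^\star=\nabla f(x^\star)$, and define $F(y)=f^*(y)-f^*(y^\star)$ on the subspace $\Pi y=0$. The function $f^*$ is $1/L$-strongly convex and has a $1/\mu$-Lipschitz gradient. For $x=\nabla f^*(y)$ and $\Pi e=0$, it follows that
$$F(y+e)\le F(y)+\langle x,e\rangle+\frac{\|e\|^2}{2\mu},\qquad\frac\mu2\|x-x^\star\|^2\le F(y)\le\frac L2\|x^\perp\|^2.\tag{7}$$

### A. The upper bounds

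We estimate the descent over one window, as in [8]. To use Assumption 1 we introduce a virtual averaging sequence, as in [7].

Number the rounds of the window $0,\dots,B-1$, and write time as a subscript. Let
$$\Lambda_k=I-W_k,\qquad D_k=\langle x_k,\Lambda_kx_k\rangle,\qquad D=\sum_{k<B}D_k.$$
The identity
$$2D_k=\|\Lambda_kx_k\|^2+\|x_k\|^2-\|W_kx_k\|^2\tag{8}$$
gives $\|\Lambda_kx_k\|^2\le2D_k$. For $c\le\mu/2$ we obtain
$$F(y_{k+1})\le F(y_k)-\frac c2D_k,\qquad\sum_{k<B}\|x_{k+1}-x_k\|\le\frac c\mu\sqrt{2BD}.\tag{9}$$

Let $w_0=x_0$, $w_{k+1}=W_kw_k$ and $\ell_k=\|w_k\|^2-\|w_{k+1}\|^2$. Define $e_k,\tilde e_k\geq0$ by
$$e_k^2=\|w_k-x_k\|^2+\tfrac12\sum_{s<k}\ell_s,\qquad\tilde e_k^2=\|w_{k+1}-x_k\|^2+\tfrac12\sum_{s\le k}\ell_s.$$
Then $e_0=0$ and $e_{k+1}\le\tilde e_k+\|x_{k+1}-x_k\|$. Assumption 1 and (7) give
$$e_B^2\ge\tfrac12(1-\delta^2)\|x_0^\perp\|^2\ge(1-\delta)F(y_0)/L.\tag{10}$$

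*General matrices.* The linear map $w\mapsto\big(W_kw,\ 2^{-1/2}(I-W_k^TW_k)^{1/2}w\big)$ is nonexpansive. By (8), it sends $x_k$ to within $\sqrt{2D_k}$ of $(x_k,0)$. The triangle inequality gives $\tilde e_k\le e_k+\sqrt{2D_k}$. Hence $e_B^2\le\Xi D$ with $\Xi=9B/2$.

*Symmetric positive semidefinite matrices.* Now $0\preceq\Lambda_k\preceq I-W_k^2$, so
$$\|w_{k+1}-x_k\|^2-\|w_k-x_k\|^2=-\ell_k+2\langle x_k,\Lambda_kw_k\rangle\le2D_k-\ell_k/2.$$
Thus $\tilde e_k^2\le e_k^2+2D_k$. Induction gives
$$e_B\le\sqrt{2D}+\sum_{k<B}\|x_{k+1}-x_k\|.$$
Hence $e_B^2\le\Xi D$ with $\Xi=4(1+c^2B/\mu^2)$.

In either case, (9) and (10) show that each window multiplies $F$ by at most $1-c(1-\delta)/(2L\Xi)$. By (7), the time is at most $4LB\,\Xi/(c(1-\delta))$. This proves Theorem 2(a). ∎

### B. The examples

Rescale so that $\mu=1$ and $L=\kappa\ge2$. Let $\eta=1-\delta\le1/2$. All implied constants in the rest of this section are absolute.

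The *two-agent example* has both curvatures equal to $L$, and $a_1=-a_2=1$. It uses $\delta I+\eta\Pi$ in every $B$-th round and $I$ otherwise. Each active round multiplies the error by $1-c\eta/L$.

The *ring example*, defined for $B\ge9000$, has
$$u=1,\qquad t=\lfloor B/3000\rfloor,\qquad m=\lfloor t/\sqrt\eta\rfloor.$$
Its four classes have the curvatures $H=\operatorname{diag}(1,2,L,L)$. By Lemma 1, any $1500t$ consecutive rounds contract disagreement by $e^{-2\eta}\le\delta$. So this ring lies in $\mathcal W_+(\lfloor B/2\rfloor,\delta)$. The frequency $\omega=2\pi/m$ satisfies $\omega\le2\pi/t$ and $\omega=O(\sqrt\eta/B)$.

Let the $a_i$ be the real parts of a configuration of frequency $\omega$. Then $x^\star=0$ and $x(0)=a$. The iterate $x(k)$ is the real part of a configuration with amplitude $\zeta(k)\in\mathbb C^4$, and $\|x(k)\|^2=\frac m2\|\zeta(k)\|^2$. One ring round multiplies the amplitude by
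$$X=\operatorname{diag}(e^{2\mathrm i\omega},e^{-\mathrm i\omega},1,1)\,\big(I-cH^{-1}(I-G)\big).$$
For $\zeta=(\sigma+d,\sigma-d,\beta,\beta)$ we have
$$(I-G)\zeta=(g+d,\ g-d,\ -g,\ -g),\qquad g=\tfrac\gamma2(\sigma-\beta).\tag{11}$$

### C. Constant step-sizes

We need a weak form of a resolvent bound of Davies and Simon [15].

**Lemma 4.** Let $X$ be nonexpansive on a four-dimensional complex inner product space. If $\|X\zeta-\zeta\|\le\epsilon\|\zeta\|$ for some $\zeta\ne0$, then $\rho(X)\ge1-8\epsilon$.

*Proof.* We may assume $\rho=\rho(X)<1$. The matrix $R=(I-X)^{-1}$ satisfies $R+R^*\succeq0$. In a Schur basis it is triangular, with diagonal entries of modulus at most $1/(1-\rho)$. The $2\times2$ principal minors of $R+R^*$ bound its other entries by $2/(1-\rho)$. So $1/\epsilon\le\|R\|\le8/(1-\rho)$. ∎

*Proof of Theorem 2(b).* If $c\ge2$, two agents of curvature $1$ using $\Pi_2$ do not converge. So let $c<2$.

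The two-agent example gives $T_+\ge LB/(2c\eta)$. This proves the claim when $c^2\lfloor B/3000\rfloor<1800$, because then $c^2B=O(1)$. In the remaining case the ring example is defined, and $t\omega^2\le c^2/45$.

We look for $\zeta=(1+d,1-d,\beta,\beta)$ whose first two entries are fixed by $X$. Put
$$Y_\pm=(e^{-2\mathrm i\omega}-1)\pm2(e^{\mathrm i\omega}-1).$$
The linear terms cancel in $Y_+$. Thus $|Y_+|\le3\omega^2\le c$, while $|Y_-|\le4\omega$. By (11), the two conditions on $\zeta$ are equivalent to
$$Y_-+(2c+Y_+)d=0,\qquad Y_++Y_-d+2cg=0.$$
Their solution satisfies $|d|\le4\omega/c$ and $|cg|\le11\omega^2/c$. Therefore $\beta=1-2tg$ has modulus at least $1/2$.

The residual is $X\zeta-\zeta=(0,0,1,1)\,cg/L$. In the norm $\|\zeta\|_H=\|H^{1/2}\zeta\|$,
$$\|X\zeta-\zeta\|_H\le\frac{22\omega^2}{cL}\|\zeta\|_H.$$
The matrix $X$ is nonexpansive in this norm, since $0\preceq cH^{-1/2}(I-G)H^{-1/2}\preceq2I$. Lemma 4 gives $\rho(X)\ge1-176\omega^2/(cL)$.

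Take a dominant eigenvector of $X$ as the amplitude of $a$. Then
$$T_+\ge\frac{cL}{176\omega^2}=\Omega\Big(\frac{cLB^2}\eta\Big).$$
Together with the two-agent bound, this proves the claim. ∎

### D. Variable step-sizes

*Proof of Theorem 3.* In the two-agent example, at least half of the error remains for all $k\le LB/(2\eta)$. So we may assume that $B$ exceeds a large absolute constant.

Take the objectives of the ring example with $\zeta(0)=(1,1,1,1)$. Let $c_0=B^{-1/2}$, and divide time into epochs of $\lfloor B/2\rfloor$ rounds. In each epoch, run the ring as long as $c(k)\ge c_0$. In the first round with $c(k)<c_0$, use $\delta I+\eta\Pi$ and call this round *special*. Use $I$ for the rest of that epoch.

Every epoch contracts disagreement by $\delta$, and every window of $B$ rounds contains an epoch. So the sequence lies in $\mathcal W_+(B,\delta)$.

Since $c(k)\le1$, the matrix $I-c(k)H^{-1}(I-G)$ is nonnegative and row stochastic. A special round multiplies $\zeta_\tau$ by $1-c(k)\eta/H_{\tau\tau}$. Hence $|\zeta_\tau|\le1$ at all times. The amplitude also keeps the form $(\sigma+d,\sigma-d,\beta,\beta)$. Define
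$$\psi=\tfrac13(\zeta_1+2\zeta_2)-\beta,\qquad\Phi=|d|+|\psi|,\qquad Z=\zeta_1+2\zeta_2+2L\beta.$$

Consider a ring round with step $c$. Let primes denote values after mixing and before moving, and let $b=\frac23+\frac1L\in[\frac23,\frac76]$. By (11),
$$d'=\big(1-\tfrac{3c}4-\tfrac{c\gamma}{24}\big)d-\tfrac{c\gamma}8\psi,\qquad\psi'=\big(1-\tfrac{bc\gamma}2\big)\psi-\tfrac{bc\gamma}6d.$$
Therefore
$$\Phi'\le\Phi-\tfrac c2|d|-\tfrac{c\gamma}5|\psi|\le\Phi-\tfrac{c_0}2|d'|.$$
Moving increases $\Phi$ by at most $3\omega$, and a special round increases it by at most $3c_0\eta$. Initially $\Phi=0$. Let $N=O(1+k/B)$ be the number of special rounds among the first $k$. Summing over the ring rounds gives
$$\sum|d'|\le6k\omega/c_0+6N\eta.$$

The mixing in a ring round preserves $Z$. Moving changes it by
$$(e^{2\mathrm i\omega}-1)\zeta_1'+2(e^{-\mathrm i\omega}-1)\zeta_2',$$
which has modulus at most $4\omega|d'|+3\omega^2$. A special round changes $Z$ by at most $4c_0\eta$. Hence
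$$|Z(k)-Z(0)|\le\frac{24k\omega^2}{c_0}+24N\omega\eta+3k\omega^2+4Nc_0\eta=O\Big(\frac{(k+B)\eta}{B^{3/2}}\Big).$$
For small enough $\theta_1$, this is at most $L$ whenever $k\le\theta_1LB^{3/2}/\eta$. Since $Z(0)=2L+3$, we then have $|\beta|\ge1/2$. Thus $\|x(k)\|\ge\|x(0)\|/\sqrt8\ge\|x(0)\|/3$. ∎

## V. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The convergence proof is a small-gain argument in the spirit of [1], [2], carried out in a weighted $\ell_2$ norm.

The iterates satisfy $\Pi z=\Pi x$. Put $g_k=x^\perp(k+1)$, $e_k=z^\perp(k+1)$ and $d_k=g_k-e_k$, so that $y(k+1)=y(k)-cd_k$. Let $\lambda=\sqrt{1-c/L}$. From (7) and $2\langle g_k,d_k\rangle=\|g_k\|^2+\|d_k\|^2-\|e_k\|^2$ we get
$$F(y(k+1))\le\lambda^2F(y(k))-\tfrac c4\|d_k\|^2+\tfrac c2\|e_k\|^2.\tag{12}$$

Unrolling the recursion for $z$, with $g_{-1}=0$, gives
$$\|e_k\|\le\sum_{j=0}^k\delta^{\lfloor j/B\rfloor}\|g_{k-j}-g_{k-j-1}\|.$$
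Also $\|g_k-g_{k-1}\|\le\frac c\mu\|d_{k-1}\|$ for $k\ge1$. Since $\lambda^B\ge1-(1-\delta)/3$,
$$\Gamma:=\sum_{j\ge0}\lambda^{-j}\delta^{\lfloor j/B\rfloor}\le\frac{B\lambda}{\lambda^B-\delta}\le\frac{\mu\lambda}{2c}.$$

Write $\|e\|_N^2=\sum_{k\le N}\lambda^{-2k}\|e_k\|^2$. Young's convolution inequality gives $\|e\|_N\le\Gamma\|g_0\|+\frac12\|d\|_N$. Hence $\|e\|_N^2\le2\Gamma^2\|g_0\|^2+\frac12\|d\|_N^2$. Multiplying (12) by $\lambda^{-2k}$ and summing yields
$$\lambda^{-2N}F(y(N+1))\le F(0)+c\,\Gamma^2\|g_0\|^2.$$
This bound is uniform over the network, so $T\le1/(1-\lambda)\le2L/c$.

For divergence, take two agents of curvature $\mu$ with $a_1\ne a_2$. Let $W(k)=\Pi$ when $B$ divides $k$, and $W(k)=I$ otherwise. Put $r=y-y^\star$ and $\alpha=c/\mu$. The difference $x-z$ is unchanged in rounds with $W=I$. So, for each positive multiple $k$ of $B$,
$$r(k+j)=r(k)-j\alpha\,r(k-1),\qquad0\le j\le B.$$
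Over one period, the pair $(r(k),r(k-1))$ is multiplied by
$$\begin{pmatrix}1&-B\alpha\\1&-(B-1)\alpha\end{pmatrix}.$$
The characteristic polynomial takes the value $2-(B-2)\alpha<0$ at $-1$, so one eigenvalue is below $-1$. The initial pair has $r(B)=r(B-1)=r(0)\ne0$, and $(1,1)$ is not an eigenvector. Hence the iterates diverge. ∎

*Proof of Proposition 2.* In a *block* of length $b$, the agents compute $x=\nabla f^*(y)$ and average it for $b$ rounds to obtain $z$. They then set $y\leftarrow y-\frac\mu2(x-z)$.

This is one step of (3) with a product of mixing matrices. By (9), it never increases $F$. If $b\ge B$, then $\langle x,x-z\rangle\ge(1-\delta)\|x^\perp\|^2$, so the block multiplies $F$ by at most $1-(1-\delta)/(2\kappa)$.

We share time among block lengths, as in universal restart schedules [16]. In stage $s=1,2,\dots$, run one block of length $2^j$ for every $j\ge1$ such that $j^22^j$ divides $s$. The first $s$ stages take at most $\sum_js/j^2\le2s$ rounds. They contain $\lfloor s/(j^22^j)\rfloor$ blocks of length $2^j$.

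Choose $j$ with $B<2^j\le2B$. Then (7) gives $T\le8\kappa j^22^j/(1-\delta)$, which implies the claim. ∎

## VI. Conclusion

Under the joint spectrum assumption, a fixed method satisfying Assumption 3 needs $\Omega(B^2)$ rounds per digit as soon as $\kappa>1$, and this order is attained. The rate that [1] states, linear in $B$, is recovered by PANDA with a step-size of order $\mu(1-\delta)/B$. For $\kappa\ge2$ and $\delta\ge1/2$, no constant step-size brings dual decomposition below order $B^{3/2}$. This gives a worst-case counterpart to the advantage of tracking observed in [1].

Theorem 1 has limits. Its constant is not explicit, and its examples let $n$ grow with $B$. It does not cover methods whose auxiliary states have no rest point, such as ADOM+ as written in [4]. Nor does it cover nonlinear methods: on scalar quadratics, agents can average $h_ia_i$ and $h_i$ separately and divide. We do not know whether a linear method with a clock can avoid the logarithmic factor in Proposition 2.

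## References

[1] M. Maros and J. Jaldén, "A geometrically converging dual method for distributed optimization over time-varying graphs," arXiv:1810.05760, October 2018.

[2] A. Nedić, A. Olshevsky and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[3] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," arXiv:2104.02596.

[4] D. Kovalev, E. Gasanov, P. Richtárik and A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," arXiv:2106.04469.

[5] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675.

[6] A. Sundararajan, B. Van Scoy and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," arXiv:1907.05448.

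[7] B. Van Scoy and L. Lessard, "Systematic analysis of distributed optimization algorithms over jointly-connected networks," arXiv:2003.10500.

[8] X. Wu and J. Lu, "Fenchel dual gradient methods for distributed convex optimization over time-varying networks," arXiv:1708.07620.

[9] T. T. Doan and A. Olshevsky, "Distributed resource allocation on dynamic networks in quadratic time," arXiv:1507.07850.

[10] P. Diaconis, S. Holmes and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, no. 3, 2000.

[11] A. D. Sarwate and A. G. Dimakis, "The impact of mobility on gossip algorithms," arXiv:0810.2513.

[12] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*. Springer, 2000.

[13] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[14] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.

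[15] E. B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle," *J. Approx. Theory*, vol. 141, 2006.

[16] M. Luby, A. Sinclair and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inform. Process. Lett.*, vol. 47, 1993.
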